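# Removing the harmonic factor: triply robust BH and the limits of anchoring BY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Benjamini–Yekutieli (BY) procedure handles arbitrary dependence by dividing the Benjamini–Hochberg (BH) level by about $\log m$. Anchoring enlarges BY, but was not known to remove this factor. We study when it can be removed. Dependence may occur among the nulls, among the nonnulls, or between the two groups.
(i) One deterministic procedure, Checked-BH, controls FDR at $\alpha$ in finite samples whenever *any one* of these three kinds is absent. On regular sparse data, including sparse Gaussian mixtures, it equals BH at level $(1-\varepsilon)\alpha$ with probability tending to one.
(ii) Every procedure that allows all three kinds loses a factor of order $\log m$ on such data.
(iii) An anchored version keeps every BY discovery and reaches level nearly $\theta\alpha$ when there are about $m^\theta$ discoveries. This is optimal to first order in $\alpha$.
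(iv) Under arbitrary dependence and dense signals, retaining BY produces a phase transition. The harmonic factor can be removed if the p-value distribution satisfies $F(t)\gg\sqrt t$ near zero, and cannot be removed if $F(t)\ll\sqrt t$.

**Keywords:** false discovery rate; arbitrary dependence; anchoring; e-closure; lower bounds.

## 1 Introduction

Let $p_1,\dots,p_m$ be p-values with true-null set $I_0$, and put $m_0=|I_0|$ and $m_1=m-m_0$. Null p-values are always superuniform: $\mathbb P(p_i\le t)\le t$. Write $\mathrm{FDP}_S(R)=|R\cap S|/(|R|\vee1)$, $\mathrm{FDP}=\mathrm{FDP}_{I_0}$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$. Fix a target $\alpha\in(0,1/10]$. The set $\mathrm{BH}_\gamma$ is the step-up rejection set with critical values $\gamma k/m$ (Benjamini and Hochberg, 1995). With $h_m=\sum_{k\le m}1/k$, the set $\mathrm{BY}_\alpha=\mathrm{BH}_{\alpha/h_m}$ controls FDR under arbitrary dependence (Benjamini and Yekutieli, 2001).

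Given nonnegative variables $(E_S)$ with $\mathbb EE_{I_0}\le1$, call $R$ *certified* if $\mathrm{FDP}_S(R)\le\alpha E_S$ for all nonempty $S$. Certified sets control FDR; this is e-closure (Xu et al., 2025). Ramdas (2026) introduced *anchoring*, which keeps a baseline's certificate and spends the unused budget $1-|S|/m$ on further evidence. He notes that his Anchored-BY keeps the harmonic correction, and that its gains occur mainly with dense signals.

This raises two questions. Which dependence forces the harmonic factor? And can the factor be removed without giving up any BY discovery?

**Three kinds of dependence.** Consider the following conditions.

- **(A)** The null p-values are mutually independent.
- **(B)** The nonnull p-values are mutually independent.
- **(C)** Each null p-value is superuniform conditionally on the nonnull p-values. This holds when the two groups are independent of each other.

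Each condition leaves all other dependence unrestricted. Under (B), for instance, the nulls may depend adversarially on one another and on the nonnulls. A procedure is *triply robust* if its FDR is at most $\alpha$ whenever at least one condition holds. It is not told which one.

We measure power on independent data. Let $N(x)=|\{i:mp_i\le x\}|$ and $\Lambda(x)=\mathbb EN(x)$. A sequence of models with independent p-values is *regular sparse with index $\kappa\in[0,1)$* if $\Lambda(x)/x$ is nonincreasing and, for some $s_m\to\infty$,
$$
\Lambda(s_mx)/s_m\longrightarrow x+x^\kappa\qquad(x>0).\tag{1}
$$
BH then makes of order $s_m$ discoveries. Sparse Gaussian mixtures are examples (Section 2.4). So is the *Beta model* with $\kappa,\theta\in(0,1)$, in which the p-values are i.i.d. with distribution function
$$
F(t)=(1-\pi)t+\pi t^\kappa,\qquad \pi=m^{-(1-\theta)(1-\kappa)},\qquad s_m=m^\theta.\tag{2}
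$$
These models play no role in the FDR guarantees.

**Checked-BH.** Our procedure runs two very conservative pilots and extrapolates from them to predict the BH threshold. It reports the BH set only if the prediction is right.

**Theorem 1.1 (Checked-BH).** *For every $\varepsilon\in(0,1)$ there is a deterministic procedure $C$, computable in $O(m\log m)$ time, with these properties.*

*(a) For every $m$, it is triply robust. It also controls FDR at $\alpha$ under PRDS.*

*(b) In every regular sparse model with $\kappa\le1-\varepsilon$, we have $\mathbb P\{C=\mathrm{BH}_{(1-\varepsilon)\alpha}\}\to1$.*

To see the idea, let $V(x)$ count the nulls with $mp_i\le x$. Arbitrary dependence is harmless at a nonrandom threshold $T$, because $\mathbb EV(T)/T\le1$. The nulls can rarely move a very conservative pilot, so under (B) the prediction is close to a nonrandom $T$. When the check passes, the FDP is therefore at most about $\alpha V(T)/T$.

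**Retaining BY.** In sparse problems the budget $1-m_0/m$ vanishes. We use a larger one. If the nonnulls alone reliably give BY $k$ discoveries, then BY does not need the first $k$ terms of its harmonic sum. This frees a fraction of about $\log k/\log m$.

**Theorem 1.2 (The price of retaining BY).**

*(a) For every $\varepsilon\in(0,1)$ there is a deterministic, triply robust procedure $\bar A$ containing $\mathrm{BY}_\alpha$ on every data vector, such that*
$$\mathbb P\{\bar A\supseteq\mathrm{BH}_{(\theta-\varepsilon)\alpha}\}\to1$$
*in every Beta model with $\theta>\varepsilon$ and $\kappa\le1-\varepsilon$.*

*(b) Let $R\supseteq\mathrm{BY}_\alpha$ be any procedure, possibly randomized, that controls FDR at $\alpha$ whenever the nonnull p-values are constants. If $\mathbb P\{|R|\ge|\mathrm{BH}_\gamma|\}\to1$ for some $\gamma\in(0,1)$ in a Beta model with $\kappa>\alpha$, then*
$$\gamma\le\frac{\theta\alpha}{1-\alpha/\kappa}.$$

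**Arbitrary dependence.** When all three conditions may fail together, much less is possible.

**Theorem 1.3 (Arbitrary dependence).** *Call a possibly randomized procedure valid if it controls FDR at $\alpha$ under arbitrary dependence.*

*(a) For all large $m$ and every valid $R$, there is a Beta model with $\kappa=1/2$ and $\theta\in[1/3,2/3]$ in which*
$$\mathbb P\{|R|\ge2000\,\alpha m^\theta/\log m\}\le1/2.$$

*(b) Let the p-values be i.i.d. with a fixed continuous concave distribution function $F$, where $F(0)=0$. There is one valid procedure $R\supseteq\mathrm{BY}_\alpha$ such that, whenever $F(t)/\sqrt t\to\infty$ as $t\downarrow0$, we have $\mathbb P(|R|\ge c_Fm)\to1$ for some $c_F>0$. If instead $\liminf_{t\downarrow0}F(t)/\sqrt t=0$, then $|R|/m\to0$ in probability for every valid $R\supseteq\mathrm{BY}_\alpha$.*

In the models of part (a), BH and Checked-BH make of order $\alpha m^\theta$ discoveries. In part (b), BY itself always rejects a vanishing fraction.

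**Summary of main contributions.** The table gives the BH level that can be matched on sparse Beta data. The arbitrary-dependence entries refer to $\kappa=1/2$ and the least favorable $\theta$.

| | Arbitrary dependence | Any one of (A), (B), (C) |
|---|---|---|
| No baseline retained | order $\alpha/\log m$ | $\alpha$ |
| BY retained | order $\alpha/\log m$ | $\theta\alpha\{1+O(\alpha/\kappa)\}$ |

Sections 2, 3 and 4 prove the three theorems in turn.

The harmonic factor is known to be sharp for BH itself (Hommel, 1983; Guo and Rao, 2008). Theorem 1.3(a) concerns every procedure, evaluated on ordinary i.i.d. data. It includes the closed and anchored improvements of BY (Xu et al., 2025; Sun and Wang, 2026; Ramdas, 2026).

Under (A), Su (2018) bounds the FDR of $\mathrm{BH}_\gamma$ by $\gamma+\gamma\log(1/\gamma)$. Dwork, Su and Zhang (2021) show that the inflation is small once outcomes with few false discoveries are set aside. Our treatment of (A) follows their observation.

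Condition (C) is due to Lehmann and Romano (2005), from whom we take the idea of applying Markov's inequality at a threshold determined by the nonnulls. Their FDP tail guarantee converts into FDR control at a BH level of order $\alpha^2$. The FDR procedure of Romano and Shaikh (2006) under (C) has critical values $\min\{m\alpha/(m-k+1)^2,1\}$, which are close to Bonferroni's for $k=o(m)$.

We know of no earlier procedure that exploits (B) alone. The asymptotic theory of Storey, Taylor and Siegmund (2004), for example, assumes laws of large numbers for both groups.

**Caveat.** The FDR guarantees hold in finite samples, but the power statements are asymptotic. The constants in Checked-BH are very large, so Theorems 1.1 and 1.2 establish what is attainable and do not supply a practical default. Section 2.5 gives a simpler check that needs no power-law shape and loses a constant factor.

## 2 Checked-BH under one kind of independence

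### 2.1 Notation and a uniform bound for counts

Let $V(x)$ and $W(x)$ count the null and nonnull p-values with $mp_i\le x$. Then $N=V+W$ and $\mathbb EV(x)\le x$. For $B=\mathrm{BH}_\gamma$ and $b=|B|$,
$$
\gamma b=\sup\{x\ge0:N(x)\ge x/\gamma\},\qquad N(\gamma b)=b,\qquad \mathrm{FDP}(B)=\frac{V(\gamma b)}{b\vee1}.
$$
Under (C), conditioning on the nonnulls makes them constants and leaves the nulls superuniform. The conditional law therefore satisfies (B). Hence *triple robustness needs to be proved only under (A) and (B)*.

**Lemma 2.1 (Relative fluctuations).** *Let $Y(x)$, $x\ge0$, be a bounded, nonnegative, nondecreasing, right-continuous process with mean $M(x)$ and $\operatorname{Var}Y(x)\le M(x)$. For real $k\ge1$, put*
$$
\omega=\sup_{x\ge0,\ r\ge k}\frac{|Y(x)\wedge r-M(x)\wedge r|}{r}.
$$
*Then $\mathbb E\omega\le21k^{-1/3}$.*

*Proof.* For $n\ge1$, let $q_n=\inf\{x:M(x)\ge n^3\}$ and define
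$$U_n=(Y(q_n-)-n^3)_+,\qquad L_n=(n^3-Y(q_n))_+.$$
Here $Y(0-)=0$, $L_0=0$, and $L_n=0$ if $q_n=\infty$. Since $M(q_n-)\le n^3$, we have $\mathbb EU_n^2\le n^3$. For finite $q_n$ we have $M(q_n)\ge n^3$, so $L_n\le n^3(1-Y(q_n)/M(q_n))_+$ and $\mathbb EL_n^2\le n^3$.

Fix $x$ and $r\ge k$, and choose $n\ge0$ with $n^3\le M(x)\wedge r<(n+1)^3$. Then $Y(x)\wedge r\ge n^3-L_n$. An upward deviation is possible only if $M(x)<r$. In that case $x<q_{n+1}$, so $Y(x)\le(n+1)^3+U_{n+1}$. Since $(n+1)^3-n^3\le7r^{2/3}$ and $(n+1)^3\le8r$,
$$
\omega\le7k^{-1/3}+8\sup_{n\ge1}\frac{L_n\vee U_n}{n^3\vee k}.
$$
The supremum has second moment at most $2\sum_{n\ge1}(n^3\vee k)^{-1}\le3k^{-2/3}$. Finally, $7+8\sqrt3<21$. ∎

The lemma applies to $V$ under (A) and to $W$ under (B). For independent p-values, apply it to $N$ with $k=\Lambda(x_m)$ and $r=2\Lambda(x)$. This gives
$$
\sup_{x\ge x_m}\left|\frac{N(x)}{\Lambda(x)}-1\right|\to0\ \text{ in probability whenever }\Lambda(x_m)\to\infty.\tag{3}
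$$

### 2.2 Two conservative pilots

Given $\alpha$ and $\varepsilon$, set
$$
\gamma=(1-\varepsilon)\alpha,\qquad\delta=\frac\varepsilon5,\qquad c=\frac{\varepsilon^2}{50},\qquad K=\frac{32}{c\varepsilon},\qquad k=\left(\frac{336}{c\varepsilon\alpha}\right)^3.
$$
None of these depends on $m$. For $j=1,2$, define the slope $y_j=1+K^j(1/\gamma-1)$ and the crossings
$$
\begin{aligned}
x_j^-&=\inf\{x\ge k/y_j:N(x)\le(1+c)y_jx\},\\
x_j^+&=\inf\{x\ge k/y_j:N(x)\le(1-c)y_jx\}.
\end{aligned}
$$
These bracket a step-down threshold at the small level $1/y_j$.

Let $B=\mathrm{BH}_\gamma$ and $b=|B|$. *Checked-BH* returns $C=B$ if
$$
b\ge k,\qquad\frac{(x_1^-)^2}{x_2^+}\ge\frac{\gamma b}{1+\delta},\qquad\frac{(x_1^+)^2}{x_2^-}\le(1+\delta)\gamma b,\tag{4}
$$
and returns $C=\varnothing$ otherwise. One sort and a few linear scans compute it.

The check asks that the two pilot thresholds and the BH threshold be nearly in geometric progression. Comparing geometrically spaced levels in this way is familiar from extreme-value estimation (Pickands, 1975).

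### 2.3 Proof of triple robustness

*Proof of Theorem 1.1(a).* Under PRDS, $\mathrm{FDR}(C)\le\mathrm{FDR}(B)\le\gamma$ by Benjamini and Yekutieli (2001).

Under (A), let $\omega_0$ be the quantity of Lemma 2.1 for $V$. Since $\mathbb EV(x)\le x$ and $V(\gamma b)\le b$,
$$
\mathrm{FDP}(B)\le\gamma+\omega_0\qquad\text{whenever }b\ge k.\tag{5}
$$
Thus $\mathrm{FDR}(C)\le\gamma+21k^{-1/3}\le\alpha$.

Under (B), let $M=\mathbb EW$, and let $\omega$ be the quantity of Lemma 2.1 for $W$. Define the nonrandom numbers
$$
\xi_j=\inf\{x\ge k/y_j:M(x)\le y_jx\},\qquad T=(1+\delta)\,\xi_1^2/\xi_2.
$$
Monotonicity of $M$ gives $M(\xi_j)\le y_j\xi_j$. Let $G$ be the event that $\omega<c/4$ and $V(\xi_j)<cy_j\xi_j/2$ for both $j$. By Markov's inequality and $y_2\ge y_1\ge K/(2\alpha)$,
$$
\mathbb P(G^c)\le\frac{84k^{-1/3}}c+\frac4{cy_1}\le\frac{\varepsilon\alpha}2.
$$

We claim that $x_j^-\le\xi_j\le x_j^+$ on $G$. For the first inequality, take $r=2y_j\xi_j\ge k$. Then
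$$W(\xi_j)\wedge r\le y_j\xi_j+\omega r<(1+c/2)y_j\xi_j<r.$$
Adding $V(\xi_j)$ gives $N(\xi_j)<(1+c)y_j\xi_j$, so $x_j^-\le\xi_j$. For the second, let $k/y_j\le x<\xi_j$ and take $r=y_jx$. Then $M(x)>r$, so $N(x)\ge W(x)\ge(1-\omega)r>(1-c)y_jx$. Hence $x_j^+\ge\xi_j$.

If $G$ and (4) both hold, the claim gives $\gamma b\le T\le(1+\delta)^2\gamma b$. Therefore, pointwise,
$$
\mathrm{FDP}(C)\le(1+\delta)^2\gamma\,\frac{V(T)}T+\mathbf 1_{G^c}.
$$
Since $T$ is nonrandom and $(1+\delta)^2\le1+\varepsilon/2$,
$$\mathrm{FDR}(C)\le(1+\varepsilon/2)(1-\varepsilon)\alpha+\varepsilon\alpha/2\le\alpha.\qquad∎$$

*Remark.* Independence entered only through a variance bound, so pairwise independence suffices in (A) or (B). More generally, it suffices that the count in *either* group have variance at most $\Delta$ times its mean, for a known $\Delta\ge1$. One multiplies $k$ by $\Delta$ and applies Lemma 2.1 to the count divided by $\Delta$. This covers a dependency graph of degree less than $\Delta$ on either group.

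### 2.4 Power in regular sparse models

**Lemma 2.2 (Crossings).** *In a regular sparse model, fix $y>1$ and $x_0>0$, and put $\rho=1/(1-\kappa)$. Both $\inf\{x\ge x_0:N(x)\le yx\}/s_m$ and $\sup\{x:N(x)\ge yx\}/s_m$ converge in probability to $(y-1)^{-\rho}$.*

*Proof.* Monotonicity and (1) give $\liminf\Lambda(x_0)/x_0\ge1+x^{\kappa-1}$ for every $x>0$. Hence $\Lambda(x_0)\to\infty$, and (3) applies.

Take $0<u<(y-1)^{-\rho}<v$, so that $1+u^{\kappa-1}>y>1+v^{\kappa-1}$. By monotonicity, (1) and (3), with probability tending to one we have $N(x)>yx$ on $[x_0,us_m]$ and $N(x)<yx$ on $[vs_m,\infty)$. Both crossings then lie in $[us_m,vs_m]$. ∎

*Proof of Theorem 1.1(b).* By Lemma 2.2, $\gamma b/s_m\to x_*:=(1/\gamma-1)^{-\rho}$. In particular, $\mathbb P(b\ge k)\to1$.

Since $y_j\ge2$, the ratios $\{(1\pm c)y_j-1\}/(y_j-1)$ lie in $[1-2c,1+2c]$. The limits of $x_j^\pm/s_m$ are thus within a factor $(1-2c)^{-\rho}$ of $K^{-j\rho}x_*$. The powers of $K$ cancel in the two predictions in (4). After division by $s_m$, their limits are within a factor
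$$(1-2c)^{-3\rho}\le e^{\varepsilon/8}<1+\delta$$
of $x_*$, where we used $\rho\le1/\varepsilon$. So (4) holds with probability tending to one. ∎

**Sparse Gaussian mixtures.** Take one-sided p-values from $(1-\pi)\mathcal N(0,1)+\pi\mathcal N(\mu,1)$, with $\pi=m^{-\beta}$, $0<\beta<1$ and $\mu=\sqrt{2r\log m}$. Assume $r>(1-\sqrt{1-\beta})^2$, the region where BH detects the signal (Donoho and Jin, 2004).

The nonnull distribution function $G(t)=\bar\Phi(\bar\Phi^{-1}(t)-\mu)$ is concave. Let $t_m>0$ solve $\pi G(t_m)=t_m$, and put $s_m=mt_m$. Then
$$\Lambda(s_mx)/s_m=(1-\pi)x+G(t_mx)/G(t_m).$$
Gaussian tail estimates give $t_m=m^{-q+o(1)}$, where $q=\beta$ if $r\ge\beta$ and $q=(\beta+r)^2/(4r)$ otherwise. In both cases $q<1$, so $s_m\to\infty$.

The derivative $d\log G/d\log t$ is the ratio of the normal hazard rates at $\bar\Phi^{-1}(t)-\mu$ and $\bar\Phi^{-1}(t)$. Uniformly for $t$ within a constant factor of $t_m$, it tends to $(1-\sqrt{r/q})_+$. Hence (1) holds with $\kappa=(\beta-r)_+/(\beta+r)$.

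### 2.5 A margin check for other shapes

A simpler check asks only that the counts stay visibly above the BH line before crossing it.

**Proposition 2.3 (Margin check).** *Fix any $\gamma,\eta\in(0,1)$, $\delta\ge0$ and $k\ge1$. Report $B=\mathrm{BH}_\gamma$ only if $b\ge k$ and*
$$
\frac{\gamma N(x)}x\ge1-\delta+\eta\left(1-\frac x{\gamma b}\right)\qquad(\gamma k\le x\le\gamma b).\tag{6}
$$
*The FDR is at most $(\gamma+\delta+22k^{-1/3})/\eta$ under (A) or (B), and at most $(\gamma+\delta)/\eta$ under (C).*

*Proof.* Under (A), use (5). Under (B), keep $M$ and $\omega$ from Section 2.3 and put
$$\xi=\inf\{x\ge\gamma k:M(x)\le x/\gamma\},\qquad r=\xi/\gamma,\qquad w=W(\xi)/r.$$
Suppose $B$ is reported, and let $q=r/b$.

If $q>1$, then $M(\gamma b)>b$, so $\mathrm{FDP}(B)\le\omega$. If $q\le1$, then $\mathrm{FDP}(B)\le1-qw$, and (6) at $x=\xi$ gives
$$
\eta(1-qw)\le\eta(1-q)+(1-w)_+\le V(\xi)/r+\delta+(w-1)_+.
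$$
Now use $\mathbb EV(\xi)/r\le\gamma$, $\mathbb E(w-1)_+\le k^{-1/2}$ and Lemma 2.1. When the nonnulls are constants, $\omega$ and $(w-1)_+$ vanish. This proves the bound under (C). ∎

This check also covers dense data. Suppose the p-values are i.i.d. with a fixed decreasing density $f=F'$ that is unbounded at zero and convex on $(0,\gamma]$. Let $t_*>0$ solve $F(t_*)=t_*/\gamma$. The function $F(t)/t=\int_0^1f(tu)\,du$ is convex on $(0,\gamma]$, and its tangent at $t_*$ gives
$$\gamma F(t)/t\ge1+\{1-\gamma f(t_*)\}(1-t/t_*).$$
By (3), we have $\gamma b/m\to t_*$, and the check passes with probability tending to one whenever $\delta>0$ and $\eta\le1-\gamma f(t_*)$.

## 3 Anchored-BY under one kind of independence

### 3.1 The budget left by strong discoveries

Let $A=\mathrm{BY}_\alpha$ and $a=\alpha/(mh_m)$. For an integer $1\le k\le m$, truncate the staircase used in the proof of BY:
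$$
Z_S^{(k)}=\sum_{i\in S}\frac{\mathbf 1\{p_i\le ma\}}{\lceil p_i/a\rceil\vee k}.
$$
We use three properties.

- **(Z1)** If $|A|\ge k$ or $k=1$, then $\mathrm{FDP}_S(A)\le Z_S^{(k)}$. Indeed, $p_i\le a|A|$ for every $i\in A$.
- **(Z2)** For $S\subseteq I_0$, we have $\mathbb EZ_S^{(k)}\le\alpha\frac{|S|}m\big(1-\frac{h_k-1}{h_m}\big)$. Indeed, each summand is nonincreasing in $p_i$ and has integral $a(1+h_m-h_k)$.
- **(Z3)** If $k\le j\le m$ and at least $j$ p-values in $S$ are at most $ja$, then $Z_S^{(k)}\ge1$.

Suppose the data contain many strong p-values. If the nonnulls supplied them, (Z2) frees part of the budget. If the nulls supplied them, (Z3) shows that BY's certificate already covers any rejection set.

### 3.2 The anchored guarantee

Put $\varepsilon'=\varepsilon/3$ and $L=\lceil1/\varepsilon'\rceil$. For $1\le\ell<L$, define
$$
k_\ell=\lceil m^{\ell/L}\rceil,\qquad\alpha_\ell=(1-\varepsilon')\alpha\ell/L,\qquad n_\ell=|\{i:p_i\le k_\ell a\}|.
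$$
Let $C_\ell$ be Checked-BH with parameters $(\alpha_\ell,\varepsilon')$. Let $\hat\ell$ be the largest $\ell$ with $n_\ell>k_\ell$, and set
$$
\bar A=\begin{cases}A\cup C_{\hat\ell},&\text{if }\hat\ell\text{ exists and }n_{\hat\ell}\ge4k_{\hat\ell},\\ A,&\text{otherwise.}\end{cases}
$$
We use this rule when $m$ is large enough that, for all $\ell$,
$$
\alpha_\ell+\frac\alpha m\le\alpha\frac{h_{k_\ell}-1}{h_m},\qquad\sum_{\ell}e^{-k_\ell/6}\le\frac\alpha m,\qquad\frac{1+\log(h_m/\alpha)}{h_m}\le\frac1L.\tag{7}
$$
For the finitely many other $m$, set $\bar A=A$.

*Proof of Theorem 1.2(a).* Assume (B). Let $W_\ell$ count the nonnull p-values at most $k_\ell a$. Let $\ell_*$ be the largest $\ell$ with $\mathbb EW_\ell\ge2k_\ell$. If there is none, put $\ell_*=0$, $k_0=1$ and $C_0=\varnothing$. The index $\ell_*$ is nonrandom.

Let $G$ be the event that $W_\ell\le3k_\ell$ for all $\ell>\ell_*$ and, if $\ell_*\ge1$, that $W_{\ell_*}>k_{\ell_*}$. Chernoff's bounds give $\mathbb P(G^c)\le\sum_\ell e^{-k_\ell/6}\le\alpha/m$. Also, $\mathbb P(G^c)=0$ if $m_0=m$.

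On $G$, if $\ell_*\ge1$, then $|A|\ge k_{\ell_*}$ and $\hat\ell\ge\ell_*$. If a set $C_{\hat\ell}$ with $\hat\ell>\ell_*$ is added on $G$, then at least $k_{\hat\ell}$ nulls are at most $k_{\hat\ell}a$, and (Z3) applies. Together with (Z1), this shows that in all cases
$$
\mathrm{FDP}(\bar A)\le Z_{I_0}^{(k_{\ell_*})}+\mathrm{FDP}(C_{\ell_*})+\mathbf 1_{G^c}.
$$
If $\ell_*\ge1$, the expectation is at most $\alpha$ by (Z2), Theorem 1.1 and (7). If $\ell_*=0$, it is at most $\alpha m_0/m+(\alpha/m)\mathbf 1\{m_0<m\}\le\alpha$.

Assume (A). Theorem 3 of Su (2018) gives $\mathrm{FDR}(\mathrm{BH}_\gamma)\le\gamma+\gamma\log(1/\gamma)$ for independent nulls and arbitrary nonnulls. By (7), $\mathrm{FDR}(A)\le\alpha/L$. Among the procedures $C_\ell$, the last has the largest BH level and the smallest minimum size. So (5), with the parameters of $C_{L-1}$, bounds all their FDPs at once. The added set therefore contributes at most $\alpha_{L-1}\le\alpha-\alpha/L$ to the FDR.

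For power, the Beta model has
$$
\frac{\mathbb En_\ell}{k_\ell}=(1-\pi)\frac\alpha{h_m}+\left(\frac\alpha{h_m}\right)^\kappa\left(\frac{m^\theta}{k_\ell}\right)^{1-\kappa}.
$$
This tends to infinity if $\ell/L<\theta$, and to zero otherwise. By the Chebyshev and Markov inequalities, with probability tending to one, $\hat\ell=\lceil L\theta\rceil-1$ and $C_{\hat\ell}$ is added. By Theorem 1.1(b), with probability tending to one it is the BH set at level $(1-\varepsilon')^2\alpha\hat\ell/L\ge(\theta-\varepsilon)\alpha$. ∎

### 3.3 The price of retention

The lower bounds in this section and the next share one device. We choose the null labels at random and mix several scenarios, so that the nulls are superuniform given the labels. In some scenarios the data have exactly the i.i.d. law under which power is measured. Averaging the FDR guarantee over the labels then bounds that power.

We also use Hommel's (1983) configurations. In *configuration $k$*, a uniformly chosen set of $k$ nulls has p-value $ka$, and the other nulls have p-value one. BY rejects those $k$ nulls. Giving this configuration probability $\lambda m_0a/k$ puts mass $\lambda a$ at $ka$ in each null's distribution.

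*Proof of Theorem 1.2(b).* Let $f$ be the density of (2), and put
$$x_*=(1/\gamma-1)^{-1/(1-\kappa)},\qquad\sigma_m=f(x_*m^{\theta-1})\longrightarrow\sigma=1+\kappa(1/\gamma-1).$$
Independently label each hypothesis nonnull with probability
$$\pi_1=\int_0^1(f-\sigma_m)_+=(1-\kappa)x_*^\kappa m^{\theta-1}.$$
Draw the nonnull p-values independently from the density $(f-\sigma_m)_+/\pi_1$, and hold them fixed.

Put $k_*=\lceil m^\theta\log^2m\rceil$ and $\lambda=1-f(k_*a)/\sigma_m$, so that $\lambda\to1-1/\sigma$. Generate the nulls from one of the following scenarios.

1. With probability $(1-\pi_1)/\sigma_m$, they are i.i.d. with density $(f\wedge\sigma_m)/(1-\pi_1)$.
2. For each $k_*<k\le m_0$, with probability $\lambda m_0a/k$, they follow configuration $k$.
3. Otherwise they all equal one.

The first two cases have total probability at most $1/\sigma_m+\lambda\alpha$, which is less than one for large $m$. For $t<1$, each null satisfies
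$$
\mathbb P(p_i\le t)\le\int_0^t\big(1\wedge(f/\sigma_m)\big)+\lambda(t-k_*a)_+\le t,
$$
because $f/\sigma_m\le1-\lambda$ beyond $k_*a$. So $R$ controls FDR given the labels and nonnull values, and hence on average over them.

In the first scenario, the data averaged in this way are i.i.d. from (2). By Lemma 2.2,
$$\frac{m_1}{|\mathrm{BH}_\gamma|}\to(1-\kappa)(1-\gamma)=1-\gamma\sigma$$
in probability. Since $\mathrm{FDP}(R)\ge1-m_1/|R|$ for nonempty $R$, this scenario contributes at least $\gamma-o(1)$ to the FDR.

In the second case, $\mathrm{FDP}(R)\ge1-m_1/k_*\to1$ in probability. Its total probability tends to $\alpha(1-\theta)(1-1/\sigma)$. Therefore
$$
\gamma+\alpha(1-\theta)(1-1/\sigma)\le\alpha.
$$
Since $\sigma\ge\kappa/\gamma$, this gives $\gamma\le\theta\alpha+\alpha\gamma/\kappa$, as claimed. ∎

## 4 Anchored-BY under arbitrary dependence

We use the elementary bound
$$
(1-n/|R|)_+\ge\mathbf 1\{|R|\ge r\}-n/r\qquad(n\ge0,\ r>0),\tag{8}
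$$
where the left side is zero for empty $R$.

### 4.1 Sparse data force the harmonic factor

*Proof of Theorem 1.3(a).* Let $\pi_1,\dots,\pi_L$ be the integer powers of two in $[m^{-1/3},m^{-1/6}]$. For large $m$, we have $L\ge(\log m)/5$. Each $F_\ell(t)=(1-\pi_\ell)t+\pi_\ell\sqrt t$ is a Beta model with $m^\theta=m\pi_\ell^2$ and $\theta\in[1/3,2/3]$. Put
$$x=20\alpha/L\le1,\qquad u_\ell=x^2\pi_\ell^2.$$
Then $F_\ell(u_\ell)\le2x\pi_\ell^2\le1/2$. Let $G_\ell$ be $F_\ell$ conditioned on $(u_\ell,1]$. It follows that $2F_\ell-G_\ell$ is also a distribution function.

Label each hypothesis null with probability $1/2$, independently. Choose each scenario $\ell$ with probability $w=1/(L+2/x)$. In that scenario, draw the nulls independently from $G_\ell$ and the nonnulls independently from $2F_\ell-G_\ell$. With the remaining probability, set all p-values to one.

The nulls are superuniform given the labels, because the $\pi_\ell$ are geometric and so
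$$
\sum_\ell G_\ell(t)\le\sum_{\ell:\,u_\ell<t}F_\ell(t)\le Lt+\sqrt t\sum_{\ell:\,\pi_\ell<\sqrt t/x}\pi_\ell\le(L+2/x)\,t.
$$

In scenario $\ell$, after averaging over labels, the data are i.i.d. from $F_\ell$. Given the data, each p-value above $u_\ell$ is null with probability at least $1/2$. Apply (8) with $n=|\{i:p_i\le u_\ell\}|$ and $r_\ell=20xm\pi_\ell^2$, noting that $\mathbb En\le r_\ell/10$. This gives
$$
\alpha\ge\frac w2\sum_\ell\left\{\mathbb P_{F_\ell}(|R|\ge r_\ell)-\frac1{10}\right\}.
$$
The average of these $L$ probabilities is therefore at most $1/10+2\alpha+4\alpha/(xL)\le1/2$. Finally, $r_\ell\le2000\,\alpha m\pi_\ell^2/\log m$. ∎

### 4.2 A square-root anchor for dense data

For $1\le j\le m$, put
$$\tau_j=\frac{\alpha j^2}{2m^2},\qquad d_j=ja\vee\tau_j.$$
Let $D$ be the step-down rejection set with critical values $d_{\lceil k/2\rceil}$. Thus $r=|D|$ is the largest integer with $p_{(k)}\le d_{\lceil k/2\rceil}$ for all $k\le r$.

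Quadratic critical values are known to control FDR on their own (Blanchard and Roquain, 2008). The next result adds them to BY without reducing its level.

**Proposition 4.1 (Square-root anchor).** *Under arbitrary dependence, $\mathrm{FDR}(A\cup D)\le\alpha$.*

*Proof.* For nonempty $S$, let $j=m-|S|$ and define
$$
E_S=\frac{Z_S^{(1)}}\alpha+\frac jm\cdot\frac1{|S|}\sum_{i\in S}\frac{\mathbf 1\{p_i\le\tau_j\}}{2\sqrt{\tau_jp_i}},
$$
omitting the second term if $j=0$. The score in that term is nonincreasing and has integral one. Hence $\mathbb EE_{I_0}\le1$ by (Z2). By (Z1), $A$ is certified.

If $1\le n\le j$, each $i\in S$ with $p_i\le d_n$ contributes at least $1/n$ to $\alpha E_S$. The first term supplies this when $p_i\le na$, and the second when $p_i\le\tau_n$. Suppose $r\ge1$, and consider three cases.

- If $j\ge\lceil r/2\rceil$, each member of $D\cap S$ contributes at least $1/\lceil r/2\rceil\ge1/r$.
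- If $1\le j<\lceil r/2\rceil$, then $S$ contains at least $j$ of the $2j$ smallest p-values. These are at most $d_j$, so $\alpha E_S\ge1$.
- If $j=0$, then $p_{(1)}\le d_1=a$, so again $\alpha E_S\ge1$.

Thus $D$ is certified. The sets $A$ and $D$ are nested, so their union is one of them. ∎

*Proof of the first claim of Theorem 1.3(b).* Suppose $F(t)/\sqrt t\to\infty$. Since $d_{\lceil k/2\rceil}\ge\alpha k^2/(8m^2)$, there is $c_F\in(0,1/2)$ such that
$$mF(d_{\lceil k/2\rceil})\ge2k\qquad\text{for all }k\le2c_Fm.$$
Also $mF(d_1)\to\infty$. By (3), all these step-down comparisons succeed with probability tending to one. Take $R=A\cup D$. ∎

### 4.3 A matching barrier

**Proposition 4.2 (A barrier for every improvement of BY).** *Let $R\supseteq\mathrm{BY}_\alpha$ be valid under arbitrary dependence, and let $F$ be as in Theorem 1.3(b). Take $u\ge\alpha/h_m$ with $\varphi=F(u)<1$, and let $n=|\{i:p_i\le u\}|$. For i.i.d. data from $F$,*
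$$
\mathbb E\left(1-\frac n{|R|}\right)_+\le\frac{4\alpha}{1-\varphi}\left(2\varphi+\frac{\varphi^2}u\right).
$$

*Proof.* Label each hypothesis nonnull with probability $\varphi$, independently. Put $w=(1-\varphi)/(2+\varphi/u)\le1/2$, and use these scenarios.

1. With probability $w$, draw the nonnulls independently from $F$ conditioned on $[0,u]$, and the nulls independently from $F$ conditioned on $(u,1]$.
2. For each $1\le k\le m_0$, with probability $m_0a/k$, use configuration $k$ and set every nonnull to one.
3. Otherwise set all p-values to one.

By concavity, the density of $F$ is at most $\varphi/u$ beyond $u$. The first scenario therefore contributes density at most one to each null's distribution, and only on $(u,1]$. For $t<1$, the second contributes mass at most $t\wedge u$ to $[0,t]$, since $ma\le u$. So the nulls are superuniform given the labels.

In configuration $k$, the set $R$ contains $k$ nulls, so its FDP is at least $1-m_1/k$. Given $m_1$ and the data, each remaining hypothesis is nonnull with probability $m_1/(m-k)$. The conditional expected FDP is thus also at least $1-m_1/(m-k)$ when $k<m$. One of these bounds is at least $1-2m_1/m$.

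The configurations have total probability $\alpha(m_0/m)h_{m_0}/h_m\ge\alpha(m_0/m)^2$. Given $m_1$, they therefore contribute at least $\alpha(1-4m_1/m)$ to the FDR.

In the first scenario, the data averaged over labels are i.i.d. from $F$, and $n=m_1$. Consequently,
$$\alpha\ge\alpha(1-4\varphi)+w\,\mathbb E(1-n/|R|)_+.\qquad∎$$

*Proof of the second claim of Theorem 1.3(b).* Fix $\delta>0$ and a small $u>0$. By Proposition 4.2 and (8),
$$
\limsup_m\mathbb P(|R|\ge\delta m)\le\frac\varphi\delta+\frac{4\alpha}{1-\varphi}\left(2\varphi+\frac{\varphi^2}u\right).
$$
Let $u\downarrow0$ along a sequence with $F(u)^2/u\to0$. ∎

For a fixed fraction of $\mathrm{Beta}(\kappa,1)$ signals, the transition is at $\kappa=1/2$. Gaussian signals with a fixed mean lie on the impossible side.

This barrier is caused by retaining BY. Without that requirement, choose a fixed $t$ with $F(t)>t/\alpha$, and reject $\{i:p_i\le t\}$ whenever it has at least $mt/\alpha$ members. This rule is valid under arbitrary dependence and rejects a positive fraction with probability tending to one.

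## 5 Discussion

On regular sparse data, the harmonic factor is the cost of allowing all three kinds of dependence together. Excluding any one of them restores the power of BH, and a single procedure covers all three cases. Su (2018) showed that control of the nulls alone is enough for an FDR bound free of $m$. Theorem 1.1 shows that, once BH is checked, control of the nonnulls alone is also enough.

Retaining a baseline has a separate cost. For triply robust procedures, keeping BY multiplies the attainable level by about $\theta$. Under arbitrary dependence, it can reduce a positive fraction of discoveries to a vanishing one.

Three questions remain. The bounds in Theorem 1.2 differ by a factor $1-\alpha/\kappa$. Theorem 1.3(b) does not settle the boundary case $F(t)\asymp\sqrt t$. Finally, a check that loses almost no power at moderate $m$ would need much sharper constants than those used here.
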